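# Optimal rates for the classification of Gaussian functions from fragments and complete curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the optimal misclassification probability can be approached when a classifier of functional data is trained on $n$ curves per group, of which only $m$ are complete. The groups are Gaussian with a common covariance, and the optimal error is bounded away from $0$ and $1/2$. Each incomplete curve has a gap of a fixed minimum length, and any two cells of a fixed partition of the domain are observed together in a fixed fraction of the curves. For eigenvalue decay of order $a\ge1$ and a source condition of order $0<r<1$, we find the minimax rate in probability of the excess error for every $m$. The lower bound applies to all classifiers. It is attained, without logarithmic factors, by linear classifiers tuned to the model class. With no complete curves, the ridge classifier of Kraus and Stefanucci is rate optimal and fast eigenvalue decay brings no gain. Fragments and complete curves together can give a polynomially faster rate than either gives alone.

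**Key words and phrases:** Classification; effective sample size; functional data; minimax lower bound; partial observation; regularization path; ridge method.

## 1 Introduction

We study the accuracy with which a Gaussian random function can be assigned to one of two groups when most training curves are incomplete. If the groups have mean difference $\mu$ and common covariance operator $\mathscr R$, the optimal misclassification probability is $1-\Phi(\|\mathscr R^{-1/2}\mu\|/2)$; see Delaigle and Hall (2012) and Berrendero et al. (2018). Kraus and Stefanucci (2019) showed that regularized linear classifiers trained on functional fragments reach this value in the limit. Their argument needs only root-$n$ consistent estimates of $\mu$ and $\mathscr R$. Hence no training curve has to be complete, and the optimal direction $\mathscr R^{-1}\mu$ does not have to exist.

We ask how far this result can be strengthened, and whether complete curves remain dispensable when the speed of convergence matters. Let each group contribute $n$ curves, of which $m$ are complete. Suppose that the other curves have gaps, but that all pairs of regions of the domain are often observed together. Let the eigenvalues of $\mathscr R$ decay with order $a\geq1$, and let $\mu=\mathscr R^{r+1/2}w$ with $\|w\|$ bounded and $0<r<1$. Under the precise assumptions of Section 2, the minimax rate in probability of the excess error is

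$$
\rho_{n,m}=\min_{0\le t\le1}\,\bigl(n^{t}m^{1-t}\bigr)^{-2r/\{\max(t,\,2r)+\max(t,\,1/a)\}}. \tag{1}
$$

In this and all other formulas, $m=0$ is read as $m=1$.

Formula (1) has three consequences. First, without complete curves the rate is $n^{-r}$ for $r\le1/2$ and $n^{-2r/(2r+1)}$ for $r\ge1/2$, whatever the value of $a$. The change occurs where the source condition starts to guarantee that $\mathscr R^{-1}\mu$ exists. Second, the rate for $n$ complete curves requires $m$ to be proportional to $n$, except when $a=1$ and $r\ge1/2$. Third, the two kinds of curves reinforce each other. For $a=2$ and $r=1/4$ the rate is $(nm)^{-1/4}$. With $m\asymp n^{1/2}$, either kind alone gives $n^{-1/4}$, while both together give $n^{-3/8}$.

The lower bound rests on directions that have small variance over the whole domain but are masked by noise once a piece of the curve is removed. For the upper bounds we follow the ridge regularization path, estimating its early part from fragments and its late part with the help of complete curves. When $a>1$, the point of transition also depends on the direction in the function space.

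## 2 Excess misclassification probability

Observations are random elements of $L^2(\mathcal I)$, $\mathcal I=[0,1]$. Group $y\in\{0,1\}$ is Gaussian with mean $\mu_y$ and covariance operator $\mathscr R$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\dots\ge0$. The groups have equal prior probabilities. Put $\mu=\mu_1-\mu_0$, $\bar\mu=(\mu_0+\mu_1)/2$ and $\Delta=\|\mathscr R^{-1/2}\mu\|$. For an operator $\mathscr A$ we write $\mathscr A_\tau=\mathscr A+\tau\mathscr I$, where $\mathscr I$ is the identity.

The new curve $X$ is observed on all of $\mathcal I$. The excess error of a classifier $C$ is

$$
\mathcal E(C)=\tfrac12P_0\{C(X)=1\}+\tfrac12P_1\{C(X)=0\}-\Phi(-\Delta/2).
$$

For a trained classifier it is computed conditionally on the training data.

**Assumption 1.** *For fixed $a\ge1$, $0<r<1$ and $L\ge2$,*

(a) $\sum_{j\ge d}\lambda_j\le Ld^{1-a}$ *for* $d=1,2,\dots$;

(b) $\mu=\mathscr R^{r+1/2}w$ *with* $\|w\|\le L$, *and* $\Delta\ge1$.

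Let $\Theta$ be the set of all such $(\mu_0,\mu_1,\mathscr R)$. For $a=1$, part (a) only bounds the trace. For $a>1$ it amounts to $\lambda_j=O(j^{-a})$. The eigenfunctions are unknown, and no spacing of the eigenvalues is assumed. Part (b) excludes both perfect classification and nearly identical groups.

The training sample consists of $n$ independent curves from each group, of which $m$ are complete. The observation sets are treated as fixed; if they are random and independent of the curves, we condition on them.

**Assumption 2.** *For a fixed $\delta\in(0,1)$, in each group,*

(a) *every incomplete curve is unobserved on some interval of length $\delta$;*

(b) *every pair of points of $\mathcal I$ belongs to at least $\delta n$ observation sets;*

(c) *for a fixed partition of $\mathcal I$ into $K$ intervals, called cells, every union of two cells is contained in at least $\delta n$ observation sets.*

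Only (a) is used for the lower bound. Part (b) is a fixed-design counterpart of the coverage condition of Kraus (2015) and Kraus and Stefanucci (2019), and it follows from (c). If all observation sets are intervals, (c) forces $m\ge\delta n$. Small values of $m$ therefore arise with interior gaps, as in Section 5.

Define $\alpha_{n,m}$ by $\rho_{n,m}=\alpha_{n,m}^{2r}$. This will be the order of the ridge parameter. Both the lower and the upper bounds are derived from the function

$$
V(\alpha)=\max_{1\le d\le\alpha^{-1/a}}\ \max_{\alpha\le\tau\le1}\ \tau^{2r}\min\Bigl(\frac dm,\ \frac{d^{1-a}}{n\alpha\tau}\Bigr),\qquad0<\alpha\le1, \tag{2}
$$

where $d$ is real. Informally, $\tau$ labels a step of the ridge path and $d$ labels a group of $d$ directions. The two terms are the costs of estimating their covariance from complete curves and from fragments.

**Proposition 1.** *The function $V$ is non-increasing and $V(\alpha_{n,m})=\rho_{n,m}$. With $p=\min(2r,1/a)$ and $q=\max(2r,1/a)$,*

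$$
\rho_{n,m}=\begin{cases}
(n^pm^{1-p})^{-2r/(p+q)},& m\ge n^{q/(1+q)},\\
(n^qm^{1-q})^{-r/q},& m\le n^{q/(1+q)},\ r\le1/2,\\
n^{-2r/(2r+1)},& m\le n^{q/(1+q)},\ r>1/2.
\end{cases}
$$

Appendix A contains the proofs of all results. The first line is the complete-data rate at the effective sample size $n^pm^{1-p}$.

## 3 Lower bound for fragmentary training samples

The following bound holds for every pattern of gaps. The classifier need not be linear, and it may use the individual training curves in any way.

**Theorem 1.** *Let Assumption 2(a) hold and let $0<\varepsilon<1/2$. There is $c>0$, depending only on $a,r,\delta,\varepsilon$, such that for all $n\geq1$, all $0\le m\le n$ and every trained classifier $\hat C$,*

$$
\sup_\Theta P\{\mathcal E(\hat C)\ge c\rho_{n,m}\}\ge\varepsilon .
$$

In particular, the maximal expected excess error is at least $c\varepsilon\rho_{n,m}$.

In the proof, each score that the classifier must learn about is spread over many short intervals, and noise terms that sum to zero are added to the pieces. A complete curve reveals the score exactly. A curve that misses one piece reveals it only with noise. This is a Gaussian form of additive secret sharing. The unknown parameter is the regression of one such score, which carries a mean difference, on $d$ others. For $m\le1$ one can take $d=1$, so that the covariance has bounded rank. This explains why $\rho_{n,0}$ does not depend on $a$.

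As is usual for minimax bounds, the difficult distributions change with $n$ and $m$. We make no claim about the rate at a single fixed distribution.

## 4 Linear classifiers attaining the bound

The classifiers in this section have the form $1\{\langle X-\hat{\bar\mu},\hat\psi\rangle>0\}$. If an inverse in their definition does not exist, they are defined arbitrarily.

### 4.1 Two ridge parameters

Let $\hat\mu_y$ be the pointwise average of the available curves in group $y$, and form $\hat\mu$ and $\hat{\bar\mu}$ accordingly. Let the kernel of $\hat{\mathscr R}$ at $(s,t)$ be the pooled within-group empirical covariance of the curves observed at both $s$ and $t$. These are the estimators of Kraus and Stefanucci (2019). Let $\hat{\mathscr S}$ be the unbiased sample covariance of the complete curves in group 0.

We factorize $\mathscr R_\alpha^{-1}\mu=(\mathscr R_\alpha^{-1}\mathscr R_\tau)(\mathscr R_\tau^{-1}\mu)$ and estimate the factors separately:

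$$
\hat\psi=\hat{\mathscr S}_\alpha^{-1}\hat{\mathscr S}_\tau\,\hat{\mathscr R}_\tau^{-1}\hat\mu,\qquad\tau\ge\alpha. \tag{3}
$$

For $\tau=\alpha$ the first factor is omitted, and (3) is their ridge direction.

**Theorem 2.** *Let $a=1$, let Assumption 2(b) hold and let $0<\varepsilon<1$. Put $\alpha=B\alpha_{n,m}$. Put $\tau=Bm/n$ if $r<1/2$ and $m>n^{1/2}$, and $\tau=\alpha$ otherwise. There are $B,A,n_0$, depending only on $r,L,\delta,\varepsilon$, such that for $n\ge n_0$ and $0\le m\le n$ the classifier based on (3) satisfies*

$$
\sup_\Theta P\{\mathcal E(\hat C)>A\rho_{n,m}\}\le\varepsilon. \tag{4}
$$

The class $\Theta$ shrinks as $a$ grows, while $\rho_{n,0}$ stays the same. Thus, under Assumption 2(a,b) with $m=0$, the ordinary ridge classifier is rate optimal for every $a\ge1$. The parameter that achieves this is of order $n^{-1/\max(2,\,2r+1)}$. It lies well below the range $n\alpha^4\to\infty$ covered by Theorem 3 in the 2017 preprint of Kraus and Stefanucci (2019).

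### 4.2 A multilevel regularization path

Let now $a>1$ and let Assumption 2(c) hold. For a constant $B\ge1$ choose $\alpha=2^{-J}$ with $B\alpha_{n,m}\le\alpha<2B\alpha_{n,m}$, and put $I=\lfloor J/a\rfloor$. For $0\le i\le I$ and $0\le l\le J$ let

$$
\tau_l=2^l\alpha,\qquad v_i=\frac{2^i}m,\qquad u_i=\frac{2^{i(1-a)}}{n\alpha},\qquad
\sigma(i,l)=\begin{cases}\mathrm f,&u_i/\tau_l\le v_i,\\ \mathrm c,&\text{otherwise}.\end{cases}
$$

The symbol $\sigma(i,l)$ selects the cheaper source in (2): fragments (f) or complete curves (c).

From each group we set aside disjoint pools of curves. One pool has $\min(m,\lfloor\delta n/2\rfloor)$ complete curves, and is empty if there are none. For each pair of cells $k\le k'$, another has $\lfloor\delta n/(2K^2)\rfloor$ curves observed on both. Assumption 2(c) allows the pools to be filled one after another. Every pool is divided among three preliminary batches, with fractions $1/6$, and batches $j=0,\dots,J-1$, with fractions $\pi_j=1/\{4(j+1)^2\}$. Batch sizes are rounded down.

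Each batch yields two sets of estimates. The estimates $\hat\mu_y^{\mathrm f}$ and $\hat{\mathscr R}^{\mathrm f}$ are assembled from blocks. The mean on cell $k$ comes from pool $(k,k)$. Block $(k,k')$ of the covariance is the unbiased sample covariance in pool $(k,k')$ of group 0, and block $(k',k)$ is its adjoint. The estimates $\hat\mu_y^{\mathrm c}$ and $\hat{\mathscr R}^{\mathrm c}$ are the sample means and the unbiased group 0 sample covariance in the complete pool. They are set to zero if the batch has fewer than two curves per group from this pool.

The first preliminary batch orders the directions in $L^2(\mathcal I)$. Let $Z_{k1},Z_{k2},\dots$ be differences of disjoint pairs of group 0 curves in pool $(k,k)$, divided by $2^{1/2}$ and set to zero outside cell $k$. Define

$$
H_0=L^2(\mathcal I),\qquad H_i=\{Z_{ks}:k\le K,\ s\le2^{i+2}\}^\perp\quad(1\le i\le I),\qquad H_{I+1}=\{0\}.
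$$

The second preliminary batch gives a preconditioner. Let $i_0$ be the least $i$ with $\sigma(i,0)=\mathrm f$, or $I+1$ if there is none. Define $\mathscr Gh\in H_{i_0}$ by the requirement $\hat{\mathscr R}^{\mathrm f}_\alpha(h-\mathscr Gh)\perp H_{i_0}$, and put

$$
\mathscr T=\mathscr I-\mathscr G,\qquad
\tilde{\mathscr R}=\hat{\mathscr R}^{\mathrm f}+\mathscr T^*(\hat{\mathscr R}^{\mathrm c}-\hat{\mathscr R}^{\mathrm f})\mathscr T .
$$

With respect to the inner product $\langle\cdot,\tilde{\mathscr R}_\alpha\cdot\rangle$, let $\mathscr U_i$ be the orthogonal projection on the orthogonal complement of $H_{i+1}$ in $H_i$. The proof shows that this form is positive definite with high probability; otherwise the classifier is arbitrary. Adjoints are always taken in $L^2(\mathcal I)$.

**Algorithm 1.** Multilevel ridge classification direction

> Initialize $\phi_J=0$
>
> Repeat for $j=J-1,\dots,0$, with estimates from batch $j$
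>
> $\quad\hat\zeta_j=\sum_{i=0}^I\mathscr U_i^*\bigl\{\hat\mu^{\sigma(i,J)}-\sum_{l=j+1}^{J-1}\hat{\mathscr R}^{\sigma(i,l)}g_l\bigr\}$
>
> $\quad g_j=\tilde{\mathscr R}_{\tau_j}^{-1}(\hat\zeta_j-\tau_j\phi_{j+1})$
>
> $\quad\phi_j=\phi_{j+1}+g_j$
>
> Output $\hat\psi=\phi_0$

Here $\hat\zeta_j$ estimates the residual $\mu-\mathscr R\phi_{j+1}$, and $\phi_j$ tracks $\mathscr R_{\tau_j}^{-1}\mu$. The classifier is centred at $\hat{\bar\mu}^{\sigma(0,J)}$, computed from the third preliminary batch.

**Theorem 3.** *Let $a>1$, let Assumption 2(c) hold and let $0<\varepsilon<1$. There are $B,A,n_0$, depending only on $a,r,L,K,\delta,\varepsilon$, such that the classifier based on Algorithm 1 satisfies (4) for all $n\ge n_0$ and $0\le m\le n$.*

Under Assumption 2, Theorems 1–3 identify (1) as the minimax rate in probability, uniformly in $m$. The tuning depends on the class and on $\varepsilon$; we do not treat adaptation.

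We close the section by relating these theorems to earlier work. For fragments, Delaigle and Hall (2013) and Kraus and Stefanucci (2019) analyse particular classifiers and do not give minimax lower bounds. For complete curves, Wang et al. (2021) obtain minimax rates with a known eigenbasis, and Hu et al. (2025) bound the excess error with unknown eigenfunctions under a spacing condition. The exponent in $\rho_{n,n}$ is familiar from ridge regression (Caponnetto and De Vito, 2007). The change in $\rho_{n,0}$ at $r=1/2$ reflects a competition between errors in the right-hand side and in the operator, a subject studied for inverse problems by Hoffmann and Reiss (2008).

Minimax theory with missing coordinates is developed by Cai and Zhang (2019) for discriminant analysis and by Risebrow and Berrett (2026) for regression. They bound the eigenvalues, or restricted eigenvalues, from below, whereas (1) is driven by eigenvalues that tend to zero. Joint rates faster than both single-sample rates are known in domain adaptation; see Xiang et al. (2026). We are not aware of an earlier result on the joint dependence on $n$ and $m$ for functional fragments.

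Algorithm 1 borrows three ideas from numerical analysis. Estimating increments with different accuracies is the principle of multilevel Monte Carlo (Giles, 2008). The spaces $H_i$ come from the randomized range finder of Halko et al. (2011). The operator $\mathscr T$ is an analogue of harmonic extension in domain decomposition (Toselli and Widlund, 2005).

## 5 Example

Divide $\mathcal I$ into 100 equal cells. Let each incomplete curve miss exactly one cell, with the missing cell changing in rotation. Then every fragment covers 99% of the domain, and Assumption 2 holds for large $n$. Table 1 gives the optimal exponents in three cases, chosen so that fragments and complete curves are equally useful on their own.

Table 1: Exponent $x$ of the minimax rate $n^{-x}$

| $a$ | $r$ | $m$ | Fragments only | Complete curves only | Both | $n$ complete curves |
|---|---|---|---|---|---|---|
| 1 | 1/4 | $n^{3/4}$ | 1/4 | 1/4 | 7/24 | 1/3 |
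| 2 | 1/4 | $n^{1/2}$ | 1/4 | 1/4 | 3/8 | 1/2 |
| 2 | 1/2 | $n^{3/4}$ | 1/2 | 1/2 | 7/12 | 2/3 |

The gain is not confined to balanced cases. Let $a>1$, $r<1/2$ and $m\asymp n^\beta$ with any $0<\beta<1$. Taking $t=q$ and $t=p$ in (1) shows that $\rho_{n,m}$ is polynomially smaller than both $\rho_{n,0}$ and $\rho_{m,m}$.

## A Proofs

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ depending only on $a,r,L,K,\delta,\varepsilon$. Such constants do not depend on $B$. Norms of operators are operator norms unless marked HS, for Hilbert–Schmidt.

### A.1 Proof of Proposition 1

Monotonicity is clear from (2). Since $\min(x,y)=\min_{0\le t\le1}x^{1-t}y^t$,

$$
V(\alpha)=\max_{d,\tau}\min_t\frac{d^{1-at}\tau^{2r-t}\alpha^{-t}}{n^tm^{1-t}}.
$$

The logarithm of the fraction is affine in $t$, and also in $(\log d,\log\tau)$. By the minimax theorem we may maximize first. With $e(t)=\max(t,p)+\max(t,q)$ this gives

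$$
V(\alpha)/\alpha^{2r}=\min_t\ \alpha^{-e(t)}/(n^tm^{1-t}),
$$

which equals one at $\alpha=\alpha_{n,m}$.

To evaluate (1) we maximize $\{\log m+t\log(n/m)\}/e(t)$. This function is non-decreasing on $[0,p]$ and, if $q<1$, non-increasing on $[q,1]$. Between $p$ and $\min(q,1)$ its derivative has the sign of $q\log(n/m)-\log m$. Hence $t=p$ is optimal if $m\ge n^{q/(1+q)}$, and $t=\min(q,1)$ is optimal otherwise.

### A.2 Proof of Theorem 1

Put $\alpha=\alpha_{n,m}$. Take a maximizer in (2) and round its $d$ down. By Proposition 1 we obtain an integer $d\ge1$ and $\tau\in[\alpha,1]$ with

$$
\alpha\le d^{-a},\qquad m\alpha^{2r}\le2d\tau^{2r},\qquad n\alpha^{2r+1}\le d^{1-a}\tau^{2r-1}. \tag{5}
$$

*The distributions.* Divide $\mathcal I$ into $N=\lceil2/\delta\rceil$ equal intervals. Every incomplete curve misses one of them entirely. Choose orthonormal functions $e_*$ and $e_{jk}$, $0\le j\le d$, $1\le k\le N$, with $e_{jk}$ supported in the $k$th interval. Put $e_j=N^{-1/2}\sum_ke_{jk}$. For a small constant $\kappa\in(0,1)$ let

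$$
b=(8N)^{-a},\qquad s=\kappa\tau^r,\qquad\beta=\kappa(\alpha/\tau)^r,\qquad\gamma=\beta d^{-1/2}.
$$

Fix $\theta\in\{-1,1\}^d$. In group $y$ take independent variables

$$
z_*\sim\mathcal N(y-\tfrac12,1),\qquad z=(z_1,\dots,z_d)\sim\mathcal N(0,I_d),\qquad
\xi_0,\dots,\xi_d\sim\mathcal N(0,I_N-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}).
$$

Given these, let $z_0\sim\mathcal N\{s(y-\tfrac12)+\gamma\theta^{\mathsf T}z,\,1\}$. With $\sigma_0=1$ and $\sigma_j=d^{-a/2}$ for $j\ge1$, define

$$
X=z_*e_*+b^{1/2}\Bigl(\tau^{1/2}z_0e_0+\alpha^{1/2}\sum_{j=1}^dz_je_j+\sum_{j=0}^d\sigma_j\sum_{k=1}^N\xi_{jk}e_{jk}\Bigr).
$$

The coordinates of each $\xi_j$ sum to zero, so the double sum is orthogonal to all $e_j$. We have $\mu=e_*+s(b\tau)^{1/2}e_0$ and $\Delta^2=1+s^2$.

*Membership of $\Theta$.* The span of $e_0$ and $d^{-1/2}\sum_{j\geq1}\theta_je_j$ is invariant under $\mathscr R$. On it, $\mathscr R$ has matrix

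$$
b\begin{pmatrix}\tau(1+\beta^2)&\beta(\tau\alpha)^{1/2}\\ \beta(\tau\alpha)^{1/2}&\alpha\end{pmatrix}.
$$

The eigenvalues of this matrix satisfy $b\tau\le\omega_1\le3b\tau$ and $\omega_2=b^2\tau\alpha/\omega_1\in[b\alpha/3,b\alpha]$. The other nonzero eigenvalues of $\mathscr R$ are $1$, the value $b\alpha$ with multiplicity $d-1$, and each $b\sigma_j^2$ with multiplicity $N-1$.

Apart from $1$, there are thus $N$ eigenvalues at most $3b$ and a further $Nd$ at most $bd^{-a}$. The tail sum from index $j$ is at most $1+4Nb$ for $j=1$, at most $4Nb$ for $2\le j\le N+1$, and at most $Nbd^{1-a}$ for $N+1<j\le3Nd$. Beyond that it is zero. By the choice of $b$, Assumption 1(a) holds.

Let $f_1,f_2$ be the coordinates of $\mathscr R^{-1/2}\mu$ along the eigenvectors for $\omega_1,\omega_2$, so that $f_1^2+f_2^2=s^2$. If $\tau\le2\alpha$, then $f_2^2\le4\kappa^2\alpha^{2r}$. If $\tau>2\alpha$, let $x$ be the first coordinate of the unit eigenvector for $\omega_2$. The first row of the eigenvector equation gives $|x|\le2\beta(\alpha/\tau)^{1/2}$, and so

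$$
f_2^2=s^2b\tau x^2/\omega_2\le12s^2\beta^2\le12\kappa^2\alpha^{2r}.
$$

In both cases $\|w\|^2-1=f_1^2\omega_1^{-2r}+f_2^2\omega_2^{-2r}\lesssim\kappa^2$. Assumption 1(b) therefore holds for small $\kappa$.

*Information in the sample.* Let $\theta,\theta'$ differ in one coordinate. A complete curve contributes $2\gamma^2$ to the Kullback–Leibler divergence.

A curve that misses interval $k_0$ is a function of $z_*$ and of the coefficients $\langle X,e_{jk}\rangle$, $k\ne k_0$. For each $j$, replace these coefficients by their sum and their differences. The differences depend only on $\xi_j$ and are uncorrelated with $\xi_{jk_0}$. They are therefore independent of all the sums, and their law does not involve $\theta$. The same is true of $z_*$.

After rescaling, the sums are variables $\tilde z_j$ equal to $z_j$ plus independent centred Gaussian errors. The error variances are

$$
\nu_0=\frac1{(N-1)\tau}\quad(j=0),\qquad\nu=\frac{d^{-a}}{(N-1)\alpha}\quad(j\ge1).
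$$

The law of $\tilde z=(\tilde z_1,\dots,\tilde z_d)$ does not involve $\theta$. Given $\tilde z$, the variable $\tilde z_0$ has mean $s(y-\frac12)+\gamma\theta^{\mathsf T}\tilde z/(1+\nu)$ and variance $1+\nu_0+\beta^2\nu/(1+\nu)$. Hence a fragment contributes at most $2\gamma^2/(\nu\nu_0)\le2N^2\gamma^2\tau\alpha d^a$. By (5), the divergence for the whole sample is at most

$$
4m\gamma^2+4nN^2\gamma^2\tau\alpha d^a\le(8+4N^2)\kappa^2. \tag{6}
$$

*Separation.* The curve $X$ is a one-to-one function of $(z_*,z_0,z,\xi)$, and this function does not involve $\theta$. The law of $(z,\xi)$ involves neither $\theta$ nor $y$. Put $A_\theta=z_0-\gamma\theta^{\mathsf T}z$. Given $(z,\xi)$, the densities of $(z_*,z_0)$ in the two groups differ by

$$
D_\theta=2e^{-(1+s^2)/8}\varphi(z_*)\varphi(A_\theta)\sinh\{(z_*+sA_\theta)/2\},
$$

where $\varphi=\Phi'$. The excess error $\mathcal E_\theta(C)$ is the integral of $|D_\theta|/2$ over the set where $C$ differs from $1\{D_\theta>0\}$.

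Take any $\theta,\theta'$. Let $G$ be the event that $|\gamma\theta^{\mathsf T}z|\le3$ and $|\gamma\theta'^{\mathsf T}z|\le3$. Restrict the integral to $G$, to $|z_0|\le1$, and to $z_*$ in the middle half of the interval between $-sA_\theta$ and $-sA_{\theta'}$. There $D_\theta$ and $D_{\theta'}$ have opposite signs, and both have absolute value $\gtrsim s\gamma|(\theta-\theta')^{\mathsf T}z|$. So every classifier satisfies

$$
\mathcal E_\theta(C)+\mathcal E_{\theta'}(C)\gtrsim s^2\gamma^2\,\mathsf E[\{(\theta-\theta')^{\mathsf T}z\}^21_G]\gtrsim\kappa^4\alpha^{2r}\,h(\theta,\theta')/d, \tag{7}
$$

where $h$ is the Hamming distance. The last step uses $P(G^c)<0.01$. By the Cauchy–Schwarz inequality, $G^c$ carries at most the fraction $0.03^{1/2}$ of the second moment.

*Conclusion.* Let $\hat\theta$ minimize $\theta\mapsto\mathcal E_\theta(\hat C)$. By (7), $\mathcal E_\theta(\hat C)\gtrsim\kappa^4\alpha^{2r}h(\hat\theta,\theta)/d$. Put $\eta=1/2-\varepsilon$. By (6) and Pinsker's inequality, neighbouring distributions are within total variation distance $\eta$ when $\kappa$ is small. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a $\theta$ with $\mathsf E_\theta h(\hat\theta,\theta)/d\ge(1-\eta)/2$. Since $h\le d$, we get $P_\theta\{h(\hat\theta,\theta)/d\ge\eta/2\}\ge\varepsilon$, which proves the theorem.

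### A.3 Auxiliary results

For $\tau\ge0$ put $\|h\|_\tau^2=\langle h,\mathscr R_\tau h\rangle$. Let $f=\mathscr R^rw$, so that $\|f\|=\Delta\lesssim1$, and let $\psi_\tau=\mathscr R_\tau^{-1}\mu$ for $\tau>0$. Expansion in the eigenbasis gives, for $0<\alpha\le\tau$,

$$
\|\mathscr R^{1/2}\psi_\tau-f\|\le L\tau^r,\quad
\|\psi_\alpha-\psi_\tau\|_\alpha\le L\tau^r,\quad
\|\psi_\tau\|_\tau\le\Delta,\quad
\|\psi_\tau\|\lesssim1+\tau^{r-1/2}. \tag{8}
$$

**Lemma 1.** *The classifier $1\{\langle X-\hat{\bar\mu},\hat\psi\rangle>0\}$ satisfies, for every $\alpha>0$,*

$$
\mathcal E\lesssim\alpha^{2r}+\|\hat\psi-\psi_\alpha\|_\alpha^2+\langle\hat{\bar\mu}-\bar\mu,\hat\psi\rangle^2 .
$$

*Proof.* Put $g=\mathscr R^{1/2}\hat\psi$. By (8), $\|g-f\|\le L\alpha^r+\|\hat\psi-\psi_\alpha\|_\alpha$. We may therefore assume $\|g-f\|\le1/2$, which gives $\|g\|\ge1/2$. Let $x=\langle f,g\rangle/(2\|g\|)$ and $y=\langle\hat{\bar\mu}-\bar\mu,\hat\psi\rangle/\|g\|$. The misclassification probability is $\{\Phi(-x-y)+\Phi(-x+y)\}/2\le\Phi(-x)+y^2$. Finally,

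$$
\Delta/2-x=(\Delta/4)\bigl\|f/\Delta-g/\|g\|\bigr\|^2\le\|f-g\|^2/\Delta .\qquad\square
$$

We also use the following result of Koltchinskii and Lounici (2017). For the empirical covariance $\hat\Sigma$ of $k$ independent centred Gaussian elements of a separable Hilbert space with covariance $\Sigma$,

$$
\mathsf E\|\hat\Sigma-\Sigma\|\lesssim(\|\Sigma\|\operatorname{tr}\Sigma/k)^{1/2}+\operatorname{tr}\Sigma/k. \tag{9}
$$

The unbiased sample covariance of $k+1$ Gaussian observations with an arbitrary common mean has the same law as $\hat\Sigma$.

### A.4 Proof of Theorem 2

By Proposition 1, $\alpha_{n,m}$ equals $n^{-1/(2r+1)}$ if $r\ge1/2$. It equals $n^{-1/2}$ if $r<1/2$ and $m\le n^{1/2}$, and $(m^{2r-1}n^{-2r})^{1/(2r+1)}$ in the remaining case. Take $B\ge1$ and $n$ so large that $\alpha\le1$. In all cases

$$
\tau\ge\max(\alpha,Bn^{-1/2}),\qquad(1+\tau^{2r-1})/(n\alpha)\le2\alpha^{2r}. \tag{10}
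$$

In the last case we also have $m\alpha\ge B$ and $\tau^{2r}/(m\alpha)\le\alpha^{2r}$.

An empirical covariance of $M$ Gaussian pairs has mean squared error at most a constant times the product of the two variances divided by $M$. Integrating this bound and the corresponding one for means, we obtain from Assumption 2(b)

$$
\mathsf E\|\hat{\mathscr R}-\mathscr R\|_{\mathrm{HS}}^2+\sum_y\mathsf E\|\hat\mu_y-\mu_y\|^2\lesssim1/n .
$$

With probability at least $1-\varepsilon/2$ all these errors are $\lesssim n^{-1/2}$, and hence at most $\tau/4$ if $B$ is large.

On this event put $\phi=\hat{\mathscr R}_\tau^{-1}\hat\mu$. The identity $\phi-\psi_\tau=\hat{\mathscr R}_\tau^{-1}\{\hat\mu-\mu-(\hat{\mathscr R}-\mathscr R)\psi_\tau\}$ gives $\|\phi\|\le1+2\|\psi_\tau\|$. Moreover $\mathscr R_\tau\phi=\mu+\xi$, where $\xi=\hat\mu-\mu-(\hat{\mathscr R}-\mathscr R)\phi$. By (8) and (10), $\alpha^{-1/2}\|\xi\|\lesssim\alpha^r$. If $\tau=\alpha$, this proves

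$$
\|\hat\psi-\psi_\alpha\|_\alpha\lesssim\alpha^r. \tag{11}
$$

If $\tau>\alpha$, put

$$
g=(\tau-\alpha)\mathscr R_\alpha^{-1}\phi=\psi_\alpha-\psi_\tau+(\mathscr R_\alpha^{-1}-\mathscr R_\tau^{-1})\xi .
$$

Then $\|g\|_\alpha\lesssim\tau^r$, and (3) can be rewritten as

$$
\hat\psi-\psi_\alpha=\mathscr R_\alpha^{-1}\xi-\hat{\mathscr S}_\alpha^{-1}(\hat{\mathscr S}-\mathscr R)g .
$$

Let $\eta=\|\mathscr R_\alpha^{-1/2}(\hat{\mathscr S}-\mathscr R)\mathscr R_\alpha^{-1/2}\|$. Since $\operatorname{tr}(\mathscr R\mathscr R_\alpha^{-1})\le L/\alpha$, (9) gives $\eta\lesssim(m\alpha)^{-1/2}$ with probability at least $1-\varepsilon/2$. For large $B$ this implies $\eta\le1/2$. The last term of the display then has $\|\cdot\|_\alpha$ norm at most $2\eta\|g\|_\alpha\lesssim\alpha^r$, so (11) holds again.

By (8) and (11), $\|\hat\psi\|_\alpha\lesssim1$. Therefore $|\langle\hat{\bar\mu}-\bar\mu,\hat\psi\rangle|\lesssim(n\alpha)^{-1/2}\lesssim\alpha^r$. Lemma 1 gives $\mathcal E\lesssim\alpha^{2r}=B^{2r}\rho_{n,m}$.

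### A.5 Proof of Theorem 3

Put $\kappa=B^{-r}$, which will be a small constant. By Proposition 1,

$$
M_{il}:=\tau_l^r\min(v_i,u_i/\tau_l)^{1/2}\le\rho_{n,m}^{1/2}\le\kappa\alpha^r. \tag{12}
$$

Since $n^{-a}\le\alpha_{n,m}\le n^{-1/3}$, we have $J\to\infty$ and $J=O(\log n)$. Also $2^I/n\le M_{IJ}^2\to0$. Thus, for large $n$, all batches of the pools $(k,k')$ have at least two curves, and there are enough curves to construct the $H_i$. Assumption 1(a) gives

$$
\operatorname{tr}(\mathscr R\mathscr R_\alpha^{-1})\le2^I+L2^{I(1-a)}/\alpha\lesssim2^I. \tag{13}
$$

Let $\mathscr Q_i$ be the orthogonal projection of $L^2(\mathcal I)$ on $H_i$. It commutes with restriction to any cell.

*Step 1: the subspaces.* We show that, with probability at least $1-\varepsilon/4$,

$$
\operatorname{tr}(\mathscr Q_i\mathscr R)\lesssim2^{i(1-a)}\qquad\text{for all }0\le i\le I. \tag{14}
$$

The case $i=0$ is trivial. For $i\geq1$ fix a cell, let $\Sigma$ be the compression of $\mathscr R$ to it, and put $d=2^i$. The sum $T$ of the eigenvalues of $\Sigma$ after the $d$th is at most $Ld^{1-a}$. Write the $4d$ differences for this cell as $Z_s=Z_s'+Z_s''$, where $Z_s'$ is the component along the first $d$ eigenfunctions of $\Sigma$. Represent the $Z_s'$ by a $d\times4d$ matrix of independent standard normal scores, and let $\varsigma$ be its least singular value. Since $\mathscr Q_iZ_s'=-\mathscr Q_iZ_s''$,

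$$
\varsigma^2\{\operatorname{tr}(\mathscr Q_i\Sigma)-T\}\le\sum_s\|\mathscr Q_iZ_s'\|^2\le\sum_s\|Z_s''\|^2 .
$$

The last sum has mean $4dT$ and variance at most $8dT^2$. It exceeds $4(1+x)dT$ with probability at most $1/(2dx^2)$. Further, $P(\varsigma\le d^{1/2}/2)\le e^{-d/8}$ (Davidson and Szarek, 2001, Theorem II.13), and $\varsigma>0$ almost surely for each $d$.

Both probability bounds are summable over dyadic $d$. We can thus choose constants $x$ and $c>0$ such that, with probability at least $1-\varepsilon/4$, the last sum is at most $4(1+x)dT$ and $\varsigma^2\ge cd$ for all $i$ and all cells. Summing over the cells proves (14). We condition on the first preliminary batch and assume (14).

*Step 2: errors within a batch.* Consider any other batch, with fraction $\pi$. For fixed $g,h$ and $i\le I$,

$$
\mathsf E\|\mathscr Q_i(\hat\mu_y^{\mathrm f}-\mu_y)\|^2+\mathsf E\|\mathscr Q_i(\hat{\mathscr R}^{\mathrm f}-\mathscr R)\|_{\mathrm{HS}}^2\lesssim\frac{\alpha u_i}{\pi}, \tag{15}
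$$

$$
\mathsf E\langle h,\hat\mu^{\mathrm c}-\mu\rangle^2\lesssim\frac{\|h\|_0^2}{\pi m},\qquad
\mathsf E\langle h,(\hat{\mathscr R}^{\mathrm c}-\mathscr R)g\rangle^2\lesssim\frac{\|h\|_0^2\|g\|_0^2}{\pi m}. \tag{16}
$$

Indeed, the unbiased sample covariance of $\langle X,h\rangle$ and $\langle X,g\rangle$ from $k$ curves has variance at most $2\|h\|_0^2\|g\|_0^2/(k-1)$. For (15), sum this over orthonormal bases of $H_i$ and $L^2(\mathcal I)$ whose elements are each supported in one cell, and use (14). Means are treated in the same way. If the complete-curve estimates were set to zero, then $\pi m\lesssim1$, and (16) follows from the Cauchy–Schwarz inequality and $\Delta\lesssim1$.

*Step 3: the preconditioner.* We show that, with probability at least $1-\varepsilon/4$,

$$
|\langle h,(\tilde{\mathscr R}-\mathscr R)g\rangle|\lesssim\kappa\|h\|_\alpha\|g\|_\alpha\qquad\text{for all }g,h. \tag{17}
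$$

By (12) with $l=0$, we have $u_{i_0}\le\kappa^2\alpha$ if $i_0\le I$, and $v_{i_0-1}\le\kappa^2$ if $i_0\ge1$. Put $\mathscr D=\hat{\mathscr R}^{\mathrm f}-\mathscr R$. By (15), $\|\mathscr Q_{i_0}\mathscr D\|\lesssim\kappa\alpha$ with probability at least $1-\varepsilon/8$; for $i_0=I+1$ this is trivial. Consequently

$$
|\langle h,\mathscr Dg\rangle|\lesssim\kappa\|h\|_\alpha\|g\|_\alpha\qquad\text{if }h\in H_{i_0}\text{ or }g\in H_{i_0}. \tag{18}
$$

For small $\kappa$ the form of $\hat{\mathscr R}^{\mathrm f}_\alpha$ is thus coercive on $H_{i_0}$, so $\mathscr G$ is well defined. Moreover

$$
\tfrac23\|\mathscr Gh\|_\alpha^2\le\langle\mathscr Gh,\hat{\mathscr R}_\alpha^{\mathrm f}\mathscr Gh\rangle=\langle\mathscr Gh,\hat{\mathscr R}_\alpha^{\mathrm f}h\rangle\le\tfrac43\|\mathscr Gh\|_\alpha\|h\|_\alpha .
$$

Hence $\|\mathscr Gh\|_\alpha\le2\|h\|_\alpha$ and $\|\mathscr Th\|_\alpha\le3\|h\|_\alpha$. Now

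$$
\tilde{\mathscr R}-\mathscr R=\mathscr G^*\mathscr D+\mathscr T^*\mathscr D\mathscr G+\mathscr T^*(\hat{\mathscr R}^{\mathrm c}-\mathscr R)\mathscr T ,
$$

and (18) bounds the first two terms.

The third term vanishes if $i_0=0$. Otherwise $m\ge\kappa^{-2}$, so for small $\kappa$ the batch contains $\gtrsim m$ curves of the complete pool, and at least two. These curves are independent of $\mathscr T$. Apply (9) to $\Sigma=\mathscr R_\alpha^{-1/2}\mathscr T^*\mathscr R\mathscr T\mathscr R_\alpha^{-1/2}$, which has norm at most 9 and trace $\lesssim2^{i_0}$. For $i_0\le I$ the trace bound holds because $\mathscr T$ vanishes on $H_{i_0}$, whose codimension is at most $K2^{i_0+2}$. For $i_0=I+1$ it is (13). Since $2^{i_0}/m\le2\kappa^2$, Markov's inequality completes the proof of (17).

We condition on the second preliminary batch as well and assume (17). For small $\kappa$,

$$
\tfrac12\mathscr R_\tau\le\tilde{\mathscr R}_\tau\le\tfrac32\mathscr R_\tau\qquad(\tau\ge\alpha). \tag{19}
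$$

*Step 4: the residuals.* Define

$$
x_l=\tau_l^{-r}\|\phi_l-\psi_{\tau_l}\|_{\tau_l},\qquad
y_l=\tau_l^{-r}\|\psi_{\tau_l}-\psi_{2\tau_l}\|_{\tau_l},\qquad
b_l=\tau_l^{-r}\|g_l\|_{\tau_l}\quad(l<J),
$$

and put $b_J=1$. Then $x_J\lesssim1$, and $b_l\le x_l+2x_{l+1}+y_l$ for $l<J$. If $w_k$ are the coefficients of $w$ in the eigenbasis, then

$$
\sum_ly_l^2\le\sum_kw_k^2\sum_l\frac{(\lambda_k/\tau_l)^{2r+1}}{(1+\lambda_k/\tau_l)^3}\lesssim1, \tag{20}
$$

because the $\tau_l$ are dyadic and $0<r<1$.

Put $\zeta_j=\mu-\mathscr R\phi_{j+1}$ and $|\xi|^2=\langle\xi,\tilde{\mathscr R}_\alpha^{-1}\xi\rangle$. Let $\mathsf E_j$ denote expectation over batch $j$, which is independent of $g_l$ for $l>j$. We claim that

$$
\mathsf E_j|\hat\zeta_j-\zeta_j|^2\lesssim\frac{\kappa^2\alpha^{2r}}{\pi_j}\Bigl(1+\sum_{l>j}x_l^2\Bigr). \tag{21}
$$

The $\mathscr U_i^*$ sum to the identity and are mutually orthogonal projections for the norm $|\cdot|$. Let $(h_k)$ be an $\tilde{\mathscr R}_\alpha$-orthonormal basis of the range of $\mathscr U_i$, which lies in $H_i$. By (19),

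$$
|\mathscr U_i^*\xi|^2=\sum_k\langle h_k,\xi\rangle^2\le2\alpha^{-1}\|\mathscr Q_i\xi\|^2,\qquad\sum_k\|h_k\|_0^2\lesssim2^i .
$$

The last bound follows from $\operatorname{rank}\mathscr U_i\le K2^{i+3}$ for $i<I$, and from (13) for $i=I$. Thus (15) and (16) yield

$$
\mathsf E_j|\mathscr U_i^*(\hat{\mathscr R}^{\mathrm f}-\mathscr R)g|^2\lesssim\frac{u_i\|g\|^2}{\pi_j},\qquad
\mathsf E_j|\mathscr U_i^*(\hat{\mathscr R}^{\mathrm c}-\mathscr R)g|^2\lesssim\frac{v_i\|g\|_0^2}{\pi_j}. \tag{22}
$$

The corresponding bounds for the mean differences are $u_i/\pi_j$ and $v_i/\pi_j$. We have $\|g_l\|^2\le\tau_l^{2r-1}b_l^2$, $\|g_l\|_0^2\le\tau_l^{2r}b_l^2$ and $\tau_J=1$. By the definition of $\sigma$ and Minkowski's inequality,

$$
\mathsf E_j|\hat\zeta_j-\zeta_j|^2\lesssim\pi_j^{-1}\sum_{i=0}^I\Bigl(\sum_{l=j+1}^JM_{il}b_l\Bigr)^2 .
$$

Suppose that $r\ne1/2$. Each row of $(M_{il})$ consists of at most two geometric progressions, with ratios $2^r$ and $2^{r-1/2}$. So does each column, with ratios $2^{1/2}$ and $2^{(1-a)/2}$. None of these ratios is one, so by (12) all row and column sums are $\lesssim\kappa\alpha^r$. By the Schur test the matrix has norm $\lesssim\kappa\alpha^r$. Together with (20), this proves (21).

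If $r=1/2$, the same argument applies to the entries with $\sigma(i,l)=\mathrm c$. In row $i$, the indices with $\sigma(i,l)=\mathrm f$ form an upper interval. The corresponding increments therefore add up to some $\phi_l$ with $l>j$, and $\|\phi_l\|\le L+x_l$. Applying (22) to this sum bounds their contribution, together with that of the mean, by a constant times $u_i(1+x_l^2)/\pi_j$. This contribution is present only if $u_i\le v_i$, and then $u_i=M_{iJ}^2$. These $u_i$ decrease geometrically, so their sum is $\lesssim\kappa^2\alpha^{2r}$. This proves (21) in the remaining case.

*Step 5: the path and the centre.* Algorithm 1 gives

$$
\tilde{\mathscr R}_{\tau_j}(\phi_j-\psi_{\tau_j})=(\tilde{\mathscr R}-\mathscr R)(\phi_{j+1}-\psi_{\tau_j})+\hat\zeta_j-\zeta_j .
$$

Take the inner product with $\phi_j-\psi_{\tau_j}$ and use (17) and (19). This yields

$$
x_j\lesssim\kappa(x_{j+1}+y_j)+\tau_j^{-r}|\hat\zeta_j-\zeta_j| .
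$$

The sum $S=\sum_{l=0}^J\mathsf Ex_l^2$ is finite, by downward induction using (21). Squaring the last inequality and summing over $j$, we obtain

$$
S\lesssim1+\kappa^2(1+S)\Bigl\{1+\sum_{j\ge0}(j+1)^22^{-2rj}\Bigr\}\lesssim1+\kappa^2S .
$$

Hence $S\lesssim1$ for small $\kappa$. With probability at least $1-\varepsilon/4$ we therefore have $\|\hat\psi-\psi_\alpha\|_\alpha\lesssim\alpha^r$, and then $\|\hat\psi\|_\alpha\lesssim1$.

The third preliminary batch is independent of $\hat\psi$. If $\sigma(0,J)=\mathrm f$, then (15) bounds the conditional mean of $\langle\hat{\bar\mu}-\bar\mu,\hat\psi\rangle^2$ by a constant times $u_0\|\hat\psi\|_\alpha^2$. If $\sigma(0,J)=\mathrm c$, then $1/m=M_{0J}^2\le\kappa^2$. The batch then contains $\gtrsim m$ complete curves, and the bound holds with $v_0$ in place of $u_0$. In both cases the conditional mean is $\lesssim M_{0J}^2\le\alpha^{2r}$.

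By Markov's inequality, $\langle\hat{\bar\mu}-\bar\mu,\hat\psi\rangle^2\lesssim\alpha^{2r}$ outside a further event of probability $\varepsilon/4$. Lemma 1 now gives $\mathcal E\lesssim\alpha^{2r}\le(2B)^{2r}\rho_{n,m}$ with probability at least $1-\varepsilon$.
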